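\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{propos}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\fW}{\mathbb{W}}
\newcommand{\fB}{\mathbb{B}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
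\newcommand{\nB}{\mathsf{B}}
\newcommand{\nR}{\mathsf{R}}
\newcommand{\nN}{\mathsf{N}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Cost of Not Memorizing in Generative Models\\ for Intrinsically Low-dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can learn a distribution of intrinsic dimension $d$ from $n$ samples at the Wasserstein rate $n^{-1/d}$, however large the ambient dimension $D$. The estimators behind this guarantee approximate the empirical measure, so it has been unclear whether the ambient dimension can be escaped without memorizing the training set. We show that in general it cannot, and we find the cost of not memorizing. For every generative model whose worst-case error is of order $n^{-1/d}$, there is a target on which a fixed map turns most generated samples into training points, at a resolution about $\sqrt D$ times finer than the spacing of the data. More generally, for supports of covering dimension $d>2p$ and smoothness $\beta\ge1$, where $\beta=1$ imposes no smoothness, we prove that the minimax Wasserstein-$p$ risk under $(\eps,\delta)$-differential privacy is, up to logarithmic factors,
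\[
1\wedge\Big\{(\eps n)^{-1/d}+\big(D^{\kappa}/(\eps n)\big)^{\frac\beta d\wedge\frac1p}\Big\},\qquad \kappa=\frac{d}{2(d+\beta)} .
\]
A single latent diffusion model with a privately learned decoder attains this rate for all $d$, $\beta$ and $p$. Since $\kappa<1/2$, unknown nonlinear structure gives a polynomial saving over the usual $\sqrt D$ cost of privacy. We also show that this saving is impossible under concentrated differential privacy.
\end{abstract}

\section{Introduction}

Score-based diffusion models \citep{ho2020,song2021} learn distributions with a very large number of coordinates from comparatively few examples. The usual explanation is that the data have a small intrinsic dimension. It has been made rigorous for subspaces and smooth manifolds by \citet{oko2023}, \citet{tang2024} and \citet{azangulov2024}. \citet{cbb2026} removed the manifold assumption. They proved that score matching attains a Wasserstein-$p$ error of about $n^{-1/d}$ whenever $d$ exceeds a dimension defined through covering numbers alone.

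Their proof shows that the trained model is close to the empirical measure, and then that the empirical measure is close to the target. The guarantee therefore does not separate a model that generalizes from one that returns its training data, as real models sometimes do \citep{carlini2023}. This limitation of distributional metrics is discussed by \citet{marion2026}. On smooth manifolds, \citet{lyu2025}, \citet{shen2026} and \citet{chen2026} construct samplers whose outputs differ from the training points. However, an output that is far from every training point may still reveal one. This leaves a basic question: \emph{can any method obtain a rate free of the ambient dimension without memorizing, and if not, how much more data does it need?}

The standard certificate against memorization is differential privacy \citep{dwork2014}. Private Wasserstein estimation has been studied in the worst case by \citet{boedihardjo2024} and \citet{he2023}, and instance by instance by \citet{feldman2024}. The closest results to ours are those of \citet{donhauser2024}, \citet{he2026} and \citet{zare2026}, where the exponent of $n$ is governed by an intrinsic dimension. To our knowledge, none of these works determines the optimal dependence on $D$, which is what the question asks for. \citet{gao2026} obtain minimax rates for private score estimation without low-dimensional structure, and ask when such structure helps. \citet{copying2026} studies the cost of novelty and privacy in sampling over finitely many cells.

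Memorization is known to be necessary in some supervised and convex learning problems \citep{feldman2020,brown2021,attias2024}. Fingerprinting arguments \citep{bun2014,dwork2015} show that privately estimating the mean of an arbitrary distribution on the unit ball takes about $\sqrt D$ samples. Their hard instances have high intrinsic dimension. At the other extreme, data lying in or extremely near a linear subspace can be handled at no cost in $D$ \citep{singhal2021,tsfadia2024}. Manifolds and fractals fall between these two cases.

\subsection{Contributions}
\begin{itemize}
\item We prove that memorization is necessary for dimension-free rates (Theorem~\ref{thm_mem} and Corollary~\ref{cor_mem}). The result applies to every estimator, and a single generated sample suffices to locate a training point. For integer $d$, the hard targets are smooth densities on closed manifolds.
\item We determine the private minimax Wasserstein-$p$ risk jointly in $n$, $D$ and $\eps$, up to logarithmic factors, for every smoothness $\beta\ge1$ of the unknown support (Theorem~\ref{thm_main}). The ambient dimension enters through $D^{d/(2(d+\beta))}$, which interpolates between the two known extremes.
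\item We attain this risk with one estimator that does not know $d$, $\beta$ or $p$. Its main component is a private decoder that averages over a coarse scale, but adds noise proportional to the deviation from flatness at a much finer scale.
\item We show that concentrated differential privacy, which covers full-batch noisy gradient training, must pay the full $\sqrt D$ (Proposition~\ref{prop_cdp}).
\end{itemize}
The lower bound is a two-scale version of the fingerprinting method. The upper bound borrows random projection from private clustering \citep{ghazi2020}, and uses sample-and-aggregate \citep{nissim2007}, private center points \citep{beimel2019} and barycentric spanners \citep{awerbuch2008}.

\subsection{Organization}
Section~\ref{sec_concept} explains the exponent on a toy problem. Section~\ref{sec_background} fixes notation, and Section~\ref{sec_dim} defines the class of targets. Section~\ref{sec_theory} states the results, constructs the estimator and outlines the proofs. Section~\ref{sec_concl} discusses limitations. Complete proofs are in the appendices.

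\section{A Proof of Concept Calculation}\label{sec_concept}

The following calculation is only motivation and is not used in the proofs. Consider a cluster of $N$ points $x_\ell=a\theta+bg_\ell$, where $b\ll a$ and $\theta,g_1,\dots,g_N$ are independent $\cN(0,I_D/D)$ vectors. The vector $\theta$ is a shared feature that the model has to learn. The vector $g_\ell$ is a detail peculiar to one point.

The combination $\sum_\ell g_\ell-(b/a)\theta$ is independent of the data. Hence a learned unit vector that is aligned with $\theta$ has inner product at least of order $b/(aN)$ with some $g_\ell$. For an unseen point this inner product is of order $D^{-1/2}$. So a training point stands out when $aN\ll b\sqrt D$.

Conversely, suppose that each $x_\ell$ is determined to within $b$ by several records, and that we average the $x_\ell$ with public weights. One record then moves the average by about $b/N$. Gaussian noise of norm $b\sqrt D/N$ hides this change, and it is harmless when $aN\gg b\sqrt D$.

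On a $d$-dimensional set of smoothness $\beta$ sampled at spacing $r$, a cluster of radius $h$ has $a=h^\beta$, $b=r^\beta$ and $N=(h/r)^d$. The two regimes meet at $N=D^{d/(2(d+\beta))}$. The main difficulty is to find such stable points $x_\ell$ privately when the set is unknown.

\section{Background}\label{sec_background}

\subsection{Notation}
All norms are Euclidean. We write $B(x,t)$ for a closed ball, $\fB^D$ for the unit ball of $\Real^D$, and $\cN(t;S)$ for the least number of balls of radius $t$ that cover $S$. The Wasserstein distance of order $p$ is $\fW_p$. A number is \emph{dyadic} if it is an integer power of two.

The constants $c,C,n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $d,\beta,L,p$ introduced below. \emph{They never depend on $D$.} With $\Lambda=\lceil\log(nD/\delta)\rceil$, the notation $A\precsim A'$ means $A\le C\Lambda^CA'$.

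\subsection{Generative Models, Memorization and Privacy}
An \emph{estimator} is a possibly randomized measurable map from $(X_1,\dots,X_n)\in(\Real^D)^n$ to a probability measure $\hmu$ on $\Real^D$. A \emph{generated sample} is a draw $Y\sim\hmu$.

\paragraph{Diffusion models} Given a finitely supported measure $\nu$ on $\Real^k$, let $Z_t$ solve $\mathrm dZ_t=-Z_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ with $Z_0\sim\nu$. The unrestricted minimizer of the score-matching loss is the score of $Z_t$. The \emph{diffusion model fitted to $\nu$} runs the reverse process with this score, from $\cN(0,I_k)$ at time $\log n$ down to time $0$. Its output has law $\int\operatorname{Law}(Z_0\mid Z_{\log n}=z)\,\cN(0,I_k)(\mathrm dz)$.

\paragraph{Privacy} An estimator is \emph{$(\eps,\delta)$-private} if $\prob(\hmu\in O)\le e^\eps\prob(\hmu'\in O)+\delta$ for every event $O$, whenever $\hmu$ and $\hmu'$ are computed from inputs that differ in one record. This is required for all inputs, whether or not they are low-dimensional.

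\paragraph{Memorization} Fix a map $\Ext:\Real^D\to\Real^D$ that may depend on the target $\mu$ but not on the training set. We say that $Y$ \emph{exposes $X_i$ at radius $r$} if $\|\Ext(Y)-X_i\|\le r$. The identity map corresponds to literal copying. For a private estimator, replacing $X_i$ by an independent copy and summing over $i$ gives the standard bound
\begin{equation}\label{eq_noexpose}
\prob(Y\text{ exposes some }X_i\text{ at radius }r)\le e^\eps n\sup_x\mu(B(x,r))+n\delta .
\end{equation}

\section{Intrinsic Data Dimension and Smoothness}\label{sec_dim}

To follow the dependence on $D$, we need a finite-scale version of the Minkowski dimension. We pair it with a condition that measures smoothness.

\begin{defn}\label{def_class}
Let $d>0$, $\beta\ge1$ and $L\ge1$. A compact set $S\subseteq\fB^D$ is \emph{$(d,\beta,L)$-regular} if
\begin{enumerate}
\item[(i)] $\cN(t;S)\le Lt^{-d}$ for all $t\in(0,1]$, and
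\item[(ii)] for all $x\in S$ and $t>0$, the set $S\cap B(x,t)$ lies within distance $Lt^\beta$ of an affine subspace of dimension at most $L$.
\end{enumerate}
We write $\sP=\sP_D(d,\beta,L)$ for the set of probability measures with such a support.
\end{defn}

For $\beta=1$, condition (ii) holds with the subspace $\{x\}$, so only covering numbers are constrained. This is the setting of the minimax discussion in \citet{cbb2026}. For $\beta>1$, the class contains distributions on compact $\beta$-H\"older submanifolds, because a Taylor polynomial in $d$ variables takes its values in a subspace of bounded dimension. It also allows fractal subsets of such manifolds. No density is assumed.

If $d>2p$, every $\mu\in\sP$ has $(p,q)$-Wasserstein dimension at most $d$ in the sense of \citet{cbb2026}. The empirical measure then has expected $\fW_p$ error at most $Cn^{-1/d}$, uniformly in $D$ \citep{weed2019}.

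\section{Theoretical Analyses}\label{sec_theory}

\subsection{Assumptions}
\begin{ass}\label{a1}
The data $X_1,\dots,X_n$ are i.i.d.\ from some $\mu\in\sP_D(d,\beta,L)$. Moreover $1\le p<d/2$, $D\ge d+2$, $L\ge L_0(d,\beta)$ and $n\ge n_0$.
\end{ass}
\begin{ass}\label{a2}
The privacy parameters satisfy $1/n\le\eps\le1$ and $0<\delta\le c/n$.
\end{ass}
The condition $d>2p$ is also built into the Wasserstein dimension. The conditions on $D$ and $L$ ensure that the class contains our hard instances. The condition on $\delta$ excludes mechanisms that simply publish a few records.

\subsection{Main Results}

The first result shows that in high ambient dimension an accurate model exposes its training data.

\begin{theorem}[Memorization is necessary]\label{thm_mem}
Let Assumption~\ref{a1} hold, and let $0<r\le h\le1$ satisfy
\begin{equation}\label{eq_memcond}
\sqrt D\ \ge\ C\,(h/r)^\beta\,\big(nh^d+\log(n/r)\big)\sqrt{\log(n/r)} .
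\end{equation}
For every estimator with $\sup_{\mu\in\sP}\E\fW_1(\hmu,\mu)\le ch^\beta$, there are $\mu\in\sP$ and a non-random map $\Ext$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $0.9$, a generated sample exposes a training point at radius $r$.
\item[(b)] The expected number of indices $i$ with $\hmu\{y:\|\Ext(y)-X_i\|\le r\}\ge1/(2n)$ is at least $ch^{-d}$.
\item[(c)] $\sup_x\mu(B(x,r))\le Cr^d$. Hence a point independent of the training set exposes a training point at radius $r$ with probability at most $Cnr^d$.
\end{enumerate}
\end{theorem}

Taking $\beta=1$, $h=Kn^{-1/d}/c$ and $r=\gamma n^{-1/d}$ gives the following statement.

\begin{cor}\label{cor_mem}
Let $\beta=1$. Suppose that an estimator has worst-case error $\sup_{\mu\in\sP}\E\fW_1(\hmu,\mu)\le Kn^{-1/d}$, where $1\le K\le cn^{1/d}$, and that
\[
\gamma:=CK^{d+1}\log^{3/2}(nD)/\sqrt D\le1 .
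\]
Then on some target, a generated sample exposes a training point at radius $\gamma n^{-1/d}$ with probability at least $0.9$, against a chance level of $O(\gamma^d)$. The expected count in Theorem~\ref{thm_mem}(b) is $\gtrsim n/K^d$.
\end{cor}

The second result identifies what can be achieved without memorization. Define
\[
\kappa=\frac{d}{2(d+\beta)},\qquad
\mathfrak r_n=1\wedge\bigg\{(\eps n)^{-1/d}+\Big(\frac{D^\kappa}{\eps n}\Big)^{\frac\beta d\wedge\frac1p}\bigg\}.
\]

\begin{theorem}[The private minimax rate]\label{thm_main}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\frac{c\,\mathfrak r_n}{\sqrt{\log n}}\ \le\ \inf_{\hmu\ (\eps,\delta)\text{-private}}\ \sup_{\mu\in\sP}\ \E\fW_p(\hmu,\mu)\ \le\ C\,\mathfrak r_n\log^C(nD/\delta).
\]
The upper bound is attained by the latent diffusion model of Section~\ref{sec_upper}, which does not depend on $d$, $\beta$, $L$ or $p$.
\end{theorem}

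We suppress logarithmic factors in the following remarks.

\paragraph{A Sharp Threshold for Memorization} Let $\eps=1$ and $\beta p\le d$, and fix a small target error $\alpha$. The empirical measure reaches this error with $\alpha^{-d}$ samples. Suppose that we have at least that many. If $n\gg D^\kappa\alpha^{-d/\beta}$, a private model reaches it as well, and \eqref{eq_noexpose} keeps exposure near the chance level. If $n\ll D^\kappa\alpha^{-d/\beta}$, then \eqref{eq_memcond} holds with $h^\beta\asymp\alpha$ and $nr^d\ll1$. In that case every model with worst-case error $\alpha$ exposes at least of order $\alpha^{-d/\beta}$ training points on some target.

\paragraph{The Role of the Manifold Assumption} For $\beta=1$, the private rate is $D^{1/(2d+2)}(\eps n)^{-1/d}$. Avoiding memorization thus multiplies the required sample size by $D^{d/(2d+2)}$ at every accuracy. In particular, the memorization in the estimator of \citet{cbb2026} cannot be removed at no cost under covering assumptions alone. Smoothness changes this. For $\beta=2$, the ambient dimension disappears from the private rate exactly when $\eps n\gtrsim D^{d/(d+2)}$.

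\paragraph{Smooth Densities} Theorem~\ref{thm_mem} uses accuracy only on the targets built in Appendix~\ref{app_target}. For integer $d$, these are closed $\beta$-H\"older manifolds with $(\beta-1)$-H\"older densities bounded above and below. So a sampler whose error on such targets tends to zero uniformly in $D$ exposes training points once $D$ is a large enough power of $n$. This is so even if its samples are far from the training set.

\paragraph{Private Mean Estimation} The mean of $\hmu$ is within $\fW_1(\hmu,\mu)$ of the mean of $\mu$. On $\sP$, the mean can therefore be estimated privately to constant accuracy from $D^\kappa/\eps$ samples. This is polynomially fewer than the $\sqrt D/\eps$ needed for general distributions.

\subsection{The Estimator and a Proof Sketch of the Upper Bound}\label{sec_upper}

The estimator consists of a random linear encoder, a diffusion model in the latent space, and a decoder that returns an element of a finite codebook. The first $n_1=\lfloor n/2\rfloor$ records are used for the codebook, and the other $n_2$ for the latent model.

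\subsubsection{Random Encoder}
Put $k=\Lambda^2$ and $\eta=1/(knD)$. An \emph{encoder} is a matrix $\Phi\in\Real^{k\times D}$ with i.i.d.\ $\cN(0,1/k)$ entries, together with an independent shift $\zeta$ uniform on $[0,1]^k$. For dyadic $t\in[1/n,1]$, let $\sQ_t$ be the set of half-open cubes of the grid $\zeta+t\mathbb Z^k$ that meet $3\fB^k$. These families are nested, and $|\sQ_t|\le(8n)^k$.

\begin{lemma}\label{lem_enc}
Let $S$ be $(d,\beta,L)$-regular, and let $\cY\subset\Real^D$ be a fixed set with $\log|\cY|\lesssim\Lambda$. With probability at least $1-1/n$, the matrix $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\frac12\|x-x'\|-\eta\le\|\Phi(x-x')\|\le2\|x-x'\|+\eta$ for all $x,x'\in S\cup\cY\cup\{0\}$. In particular, $\Phi S\subseteq3\fB^k$.
\item[(b)] If $t\ge1/n$ and finitely many points $x_i\in S$ have images $\Phi x_i$ of diameter at most $t$, then for all real $c_i$,
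\[
\Big\|\sum_ic_ix_i\Big\|\le2\Big\|\sum_ic_i\Phi x_i\Big\|+C(t^\beta+\eta)\sum_i|c_i| .
\]
\item[(c)] The number $N_t$ of cubes in $\sQ_t$ that meet $\Phi S$ satisfies $\E_\zeta N_t\precsim t^{-d}$.
\end{enumerate}
\end{lemma}

By (b), a linear relation among nearby encoded points also holds in $\Real^D$, up to an error of order $t^\beta$.

\subsubsection{Private Codebook}
Draw an encoder $(\Phi,\zeta)$, and draw $n'=\lfloor\eps n_1/2\rfloor$ of the first $n_1$ records without replacement. Let $\cG$ be an $\eta/2$-net of $3\fB^k$ with $|\cG|\le(13/\eta)^k$. We perform one \emph{run} for each dyadic tuple $(r,h,\rho,M,T)$ with
\[
1/n\le r\le h\le1,\qquad\eta\le\rho\le2,\qquad1\le M,T\le n .
\]
There are $\nR\lesssim\Lambda^5$ runs. Put $\delta_0=\delta/(4n\nR)$ and $\nB=C_0\nR\Lambda^3$, where the absolute integer $C_0\ge5$ is so large that
\begin{equation}\label{eq_B}
n(8n)^k\,|\cG|\,e^{-\nB/(80\nR)}\le\delta_0 .
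\end{equation}
Each run has four steps. All ties are broken by fixed rules.

\begin{enumerate}
\item \emph{Lifts.} Split the subsample, by position, into groups $\cX_{j,b}$ of size $\lfloor n'/(M\nB)\rfloor$, for $j\le M$ and $b\le\nB$. Discard any remainder. A \emph{unit} is a pair $e=(Q,j)$ with $Q\in\sQ_r$ and $j\le M$. For $z\in\cG$, the \emph{$b$-th lift of $z$} in this unit is the point of least norm in
\[
\big\{x\in\operatorname{conv}(\cX_{j,b}\cap\Phi^{-1}Q):\ \|\Phi x-z\|\le\eta\big\},
\]
if this set is nonempty. The \emph{vote} $V_e(z)$ is the largest number of indices $b$ whose lifts exist and are pairwise within distance $\rho$. For an extra symbol $\bot$, set $V_e(\bot)=0.8\nB$.

\item \emph{Anchors.} Independently for each unit, draw $z_e\in\cG\cup\{\bot\}$ with probability proportional to $\exp(V_e(z_e)/(8\nR))$. The unit is \emph{anchored} if $z_e\ne\bot$. If some anchored unit has $V_e(z_e)<0.7\nB$, the run \emph{aborts} and outputs nothing. Otherwise, for each anchored unit, let $x_e$ be one of the lifts in a family that attains $V_e(z_e)$. The points $x_e$ are not released.

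\item \emph{Spanners.} Every finite family of vectors in $\Real^k$ has a \emph{spanner}: a subfamily of at most $k$ vectors that represents each member with coefficients in $[-1,1]$. For each $P\in\sQ_h$, consider the anchors $z_e$ of the anchored units whose cubes lie in $P$. Remove a spanner $E_1$, then a spanner $E_2$ of the rest, and so on up to $E_T$. The units that remain, if any, are \emph{served}. Let $E_0$ be a spanner of the served units.

\item \emph{Noisy averages.} For $f\in E_0$ and $t\le T$, write $z_f=\sum_{e\in E_t}c_{fe}z_e$ with $|c_{fe}|\le1$. With independent $\xi_f\sim\cN(0,I_D)$, set
\[
\tilde x_f=\frac1T\sum_{t=1}^T\sum_{e\in E_t}c_{fe}x_e+\sigma\xi_f,\qquad
\sigma=\frac{8\nR\rho}{T}\sqrt{2k\log(2/\delta_0)} .
\]
For each served unit $e$, write $z_e=\sum_{f\in E_0}c'_{ef}z_f$ with $|c'_{ef}|\le1$. Output the projection $y_e$ of $\sum_fc'_{ef}\tilde x_f$ onto $\fB^D$.
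\end{enumerate}
The codebook $\cY$ consists of $0$ and the outputs of all runs. In a run that does not abort, different anchored units contain different records. Hence $|\cY|\le1+n\nR$.

\begin{lemma}\label{lem_priv}
The codebook is an $(\eps,\delta)$-private function of the first $n_1$ records.
\end{lemma}

\begin{lemma}\label{lem_code}
Let $\mu\in\sP$, and let $X\sim\mu$ be independent of $\cY$. For all dyadic $1/n\le r\le h\le1$ and $1\le T\le n$,
\begin{equation}\label{eq_tail}
\prob\Big(\dist(X,\cY)>C\Lambda^C\big(r+h^\beta+\sqrt D\,r^\beta/T\big)\Big)\precsim\frac{r^{-d}+Th^{-d}}{\eps n}.
\end{equation}
Consequently, $\E\dist(X,\cY)^p\precsim\mathfrak r_n^p$.
\end{lemma}

The noise term in \eqref{eq_tail} contains $r^\beta$, although the average is taken over a region of size $h$. This is why $\kappa$ is smaller than $1/2$.

\subsubsection{Latent Diffusion and Error Decomposition}
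Draw a fresh encoder $(\Phi',\zeta')$, with cubes $\sQ'_t$. Encode the last $n_2$ records and project the results onto $3\fB^k$. Count the points in every cube of every $\sQ'_t$, and add independent Laplace noise of scale $6\Lambda/\eps$ to each count. Let $\tilde\nu$ be a probability measure on the centers of the finest cubes that minimizes the largest difference between $n_2\tilde\nu(Q)$ and the noisy count of $Q$. Hierarchical noisy counts of this kind are standard \citep{he2023}. Let $\hat\nu$ be the output law of the diffusion model fitted to $\tilde\nu$.

\begin{lemma}\label{lem_latent}
If $\Phi'$ has the properties in Lemma~\ref{lem_enc} for the support of $\mu$, then $\E[\fW_p^p(\hat\nu,\Phi'_\#\mu)\mid\Phi']\precsim(\eps n)^{-p/d}$.
\end{lemma}

The estimator is $\hmu=\Dec_\#\hat\nu$, where $\Dec(z)$ minimizes $\|\Phi'y-z\|$ over $y\in\cY$. For $x$ in the support of $\mu$, the triangle inequality gives $\|\Phi'(\Dec(z)-x)\|\le2\|z-\Phi'x\|+\min_{y\in\cY}\|\Phi'(y-x)\|$. Lemma~\ref{lem_enc}(a) then yields
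\begin{equation}\label{eq_decomp}
\|\Dec(z)-x\|\le4\|z-\Phi'x\|+4\dist(x,\cY)+4\eta .
\end{equation}
Lemmas~\ref{lem_latent} and~\ref{lem_code} control the first two terms. The diffusion step only post-processes $\tilde\nu$. It can be replaced by any discretized or neural sampler that is within $n^{-1/d}$ of $\tilde\nu$ in $\fW_p$.

\subsection{Discussion of the Lower Bounds}

The lower bounds place the cluster of Section~\ref{sec_concept} on a regular set. We take the graph of a random spline with Gaussian coefficients at two scales, $h$ and $r$. A coarse spline is a nonnegative combination of fine splines, so the data cannot distinguish a change in a coarse coefficient from a change in the fine coefficients beneath it. An accurate sample is aligned with a coarse coefficient. It must therefore be aligned with a fine coefficient that was observed, and that coefficient locates a training point to within $Cr$.

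The same targets show that the form of the privacy guarantee matters. An estimator is \emph{$\eps^2/2$-concentrated private} if, for all $s>1$, its output laws on neighboring inputs have R\'enyi divergence of order $s$ at most $s\eps^2/2$ \citep{bun2016}. This covers $(\eps,0)$-private estimators. It also covers compositions of Gaussian mechanisms calibrated to worst-case sensitivity, such as full-batch noisy gradient descent with clipping.

\begin{propos}\label{prop_cdp}
Let Assumption~\ref{a1} hold, with $1/n\le\eps\le1$ and $D\ge C\log^2n$. Every $\eps^2/2$-concentrated private estimator satisfies
\[
\sup_{\mu\in\sP}\E\fW_1(\hmu,\mu)\gtrsim1\wedge\big(\sqrt D/(\eps n)\big)^{\beta/d}.
\]
\end{propos}

\section{Conclusions}\label{sec_concl}

A low intrinsic dimension makes a distribution learnable at a rate free of the ambient dimension, but on its own it does not make this possible without memorization. We have located the sample size at which memorization stops being necessary, and shown how it depends on the dimension and smoothness of the support.

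The results have several limitations. They are worst-case statements, and the extraction map depends on the target. The logarithmic factors in the upper bound are large, so the two bounds match in a useful sense when $D$ grows polynomially with $n$. The estimator is not computationally efficient. Unlike \citet{cbb2026}, we assume a bounded support and cover all of it. Finally, the upper bound does not exploit smoothness of the density, and we have not determined the private rate under that additional assumption.

\appendix
\section*{Appendices}

\section{Proof of the Upper Bound}

The facts (F1)--(F6) used below are stated in Appendix~\ref{app_lit}.

\subsection{Proof of Lemma~\ref{lem_enc}}
Let $S'\subseteq S$ be a net of $S$ of radius $\eta/(20\sqrt D)$ with $\log|S'|\lesssim\Lambda$. For $x\in S'$ and dyadic $t\in[1/n,10]$, fix an affine subspace $H_{x,t}$ as in Definition~\ref{def_class}(ii). Consider the linear spans of the sets $H_{x,t}\cup\{x',x''\}$, with $x',x''\in S'\cup\cY\cup\{0\}$. There are at most $e^{C\Lambda}$ of them, each of dimension at most $L+3$.

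Since $k=\Lambda^2$ and $n\ge n_0$, (F4) and a union bound give the following with probability at least $1-1/n$. On each of these spans $\frac12\|w\|\le\|\Phi w\|\le2\|w\|$, and moreover $\|\Phi\|\le3\sqrt D$. Moving a point of $S$ to the net changes it by at most $\eta/20$ and changes its image by at most $3\eta/20$. This proves (a).

Part (b) is trivial for $t\ge1$. For $t<1$, part (a) shows that the points $x_i$ have diameter at most $4t$. They therefore lie in a ball $B(x,t')$ with $x\in S'$ and dyadic $t'\in[5t,10t)$. Let $f_i$ be the projection of $x_i$ onto $H_{x,t'}$. Then $\|x_i-f_i\|\le L(10t)^\beta$. Passing through the net point closest to $x_i$ gives $\|\Phi(x_i-f_i)\|\le2\|x_i-f_i\|+\eta$. Finally $\|\sum c_if_i\|\le2\|\sum c_i\Phi f_i\|$, and (b) follows from the triangle inequality.

For (c), cover $S$ by $L(k/t)^d$ balls of radius $t/k$. By (a), the part of $S$ in one ball has an image of diameter at most $5t/k$. The coordinates of $\zeta$ are independent, so this image meets on average at most $(1+5/k)^k\le e^5$ cubes. \qed

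\subsection{Proof of Lemma~\ref{lem_priv}}
Fix the encoder, a run, and two arbitrary subsamples that differ in one record. That record belongs to at most one group $\cX_{j,b}$. It affects at most two units, and in those it affects only the $b$-th lifts. Their votes therefore change by at most $1$, and all other votes are unchanged. By (F1), the vector of draws $\mathbf z=(z_e)_e$ is $(\eps_1,0)$-private, with $\eps_1=1/(2\nR)$.

Comparison with the weight of $\bot$ shows that a given point with vote below $0.7\nB$ is drawn with probability at most $e^{-\nB/(80\nR)}$. By \eqref{eq_B}, the run aborts with probability at most $\delta_0$ on every input. Call $\mathbf z$ \emph{good} if it causes an abort on neither input. Under the first input, $\mathbf z$ fails to be good with probability at most $(1+e^{\eps_1})\delta_0\le3\delta_0$.

Fix a good $\mathbf z$. It determines all spanners and coefficients. Consider an affected unit that is anchored. The two families attaining its vote have at least $0.7\nB$ members each, so they share at least $0.4\nB\ge2$ indices. One of these indices has the same lift under both inputs. Thus $x_e$ changes by at most $2\rho$.

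Each $x_e$ enters at most $k$ of the averages, with coefficients of size at most $1/T$. The vector of all averages therefore changes by at most $4\rho\sqrt k/T$. By (F1) and the choice of $\sigma$, the outputs given $\mathbf z$ satisfy the $(\eps_1,\delta_0)$ privacy inequality. Summing over $\mathbf z$, we obtain for every event $O$ and the two output laws $\prob,\prob'$,
\[
\prob(O)\le3\delta_0+\sum_{\mathbf z\text{ good}}\prob(\mathbf z)\big(e^{\eps_1}\prob'(O\mid\mathbf z)+\delta_0\big)\le e^{1/\nR}\prob'(O)+4\delta_0 .
\]
By composition, the runs together are $(1,\delta)$-private in the subsample. Since $n'/n_1\le\eps/2$, (F2) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem_code}}
We may assume that $\eps n$ exceeds a large constant, so that $n'\asymp\eps n$. Events of probability $O(1/n)$ can be absorbed into the right side of \eqref{eq_tail}. Let $S$ be the support of $\mu$. Condition on $\zeta$ and on a matrix $\Phi$ with the properties in Lemma~\ref{lem_enc}, applied with $\{0\}$ as the fixed set. Put $\nu=\Phi_\#\mu$.

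Fix $r$, $h$ and $T$. Two lifts of the same point in the same unit are convex combinations of records encoded into one cube of $\sQ_r$, and their images are within $2\eta$ of each other. By Lemma~\ref{lem_enc}(b), their distance is at most $2\wedge C((\sqrt k\,r)^\beta+\eta)$. Let $\rho$ be the smallest admissible dyadic number that is at least this bound. Then $\rho\precsim r^\beta+\eta$. We consider the runs $(r,h,\rho,M,T)$ as $M$ varies.

\paragraph{Step 1: units in heavy cubes are anchored.} Put $w=C_1\nB\Lambda^5/n'$, with $C_1$ large. For a cube $Q\in\sQ_r$ with $\nu(Q)\ge w$, let $M_Q$ be the dyadic number with $M_Qw\le\nu(Q)<2M_Qw$. Consider the run with $M=M_Q$. Since $M_Qw\le1$, we have $M_Q\le n'/\nB$, and each group has at least $n'/(2M_Q\nB)$ records.

Let $z_Q\in3\fB^k$ be a center point of $\nu(\cdot\mid Q)$, as in (F5). For a unit vector $u$, the set $Q\cap\{z:\ip u{z-z_Q}\ge0\}$ has mass at least $M_Qw/(k+1)$. The encoded records of a given group all miss it with probability at most $e^{-C_1\Lambda^3/4}$. Let $u$ range over an $\eta/12$-net of the sphere. There are at most $e^{C\Lambda^3}$ choices of $u$, of the cube and of the group. For large $C_1$, no miss occurs with probability at least $1-1/n$.

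On this event, for every group, $z_Q$ is within $\eta/2$ of the convex hull of the group's encoded records in $Q$. Indeed, otherwise some unit vector $u$ has $\ip u{z-z_Q}<-\eta/2$ at all these records. As $\|z-z_Q\|\le6$, the nearest vector of the net then gives a miss.

It follows that the point of $\cG$ nearest to $z_Q$ has all $\nB$ lifts in each unit $(Q,j)$. By the choice of $\rho$, its vote is $\nB$. Such a unit draws $\bot$ with probability at most $e^{-\nB/(40\nR)}$. By \eqref{eq_B}, outside an event of probability $O(1/n)$, no run aborts and all $M_Q$ units of every heavy cube $Q$ are anchored in the run with $M=M_Q$.

\paragraph{Step 2: most of the mass is served.} Call a cube \emph{missed} if it has no served unit in any of the runs considered. The cubes with $\nu(Q)<w$ have total mass at most $wN_r$. Each run removes at most $TkN_h$ units into the spanners $E_1,\dots,E_T$. A missed cube with $M_Q=M$ accounts for $M$ of these units and has mass below $2Mw$. Summing over the $O(\Lambda)$ values of $M$, the missed mass is at most $wN_r+C\Lambda wTkN_h$. By Lemma~\ref{lem_enc}(c), the expectation of this bound over $\zeta$ is $\precsim(r^{-d}+Th^{-d})/(\eps n)$.

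\paragraph{Step 3: served units are accurate.} Let $e=(Q,j)$ be served, with $Q\subseteq P\in\sQ_h$. By construction, the noiseless part of $\sum_fc'_{ef}\tilde x_f$ equals $\sum_{e'}\alpha_{e'}x_{e'}$, where
\[
\sum_{e'}\alpha_{e'}z_{e'}=z_e,\qquad\sum_{e'}|\alpha_{e'}|\le k^2 .
\]
Thus $\sum\alpha_{e'}x_{e'}-x_e$ is a linear combination of records encoded into $P$, with coefficients of total size at most $k^2+1$. Its image under $\Phi$ has norm at most $(k^2+1)\eta$. By Lemma~\ref{lem_enc}(b), its own norm is $\precsim h^\beta+\eta$.

Outside an event of probability $1/n$, all $\|\xi_f\|\precsim\sqrt D$. The noise then contributes $\precsim\sqrt D(r^\beta+\eta)/T$. Projection onto $\fB^D$ does not increase the distance to $x_e$. By Lemma~\ref{lem_enc}(a), every $x\in S\cap\Phi^{-1}Q$ satisfies $\|x-x_e\|\precsim r$. Since $\sqrt D\,\eta\le r$, we conclude that $\|x-y_e\|\precsim r+h^\beta+\sqrt D\,r^\beta/T$. Together with Step 2, this proves \eqref{eq_tail}.

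\paragraph{Step 4: the moment bound.} Put $r_0=(\eps n)^{-1/d}$. Let $K$ be the largest dyadic number not exceeding $D^{\kappa/d}$, and let $T$ be the largest not exceeding $K^d$. If $Kr_0>1/2$, then $\mathfrak r_n\gtrsim1$, and the claim follows from $\dist(X,\cY)\le1$.

Otherwise $T\le n$. For dyadic $r\in[r_0,1/K]$, take $h=Kr$. Then $\sqrt D\,r^\beta/T\lesssim h^\beta$ and $Th^{-d}\le r^{-d}$. Summing the tail bounds \eqref{eq_tail} over these $r$ gives
\[
\E\dist(X,\cY)^p\precsim\sum_r\big(r+(Kr)^\beta\big)^p(r_0/r)^d\precsim r_0^p+(Kr_0)^{\beta p}+(Kr_0)^d .
\]
Since $(Kr_0)^d\le D^\kappa/(\eps n)$, the right side is $\lesssim\mathfrak r_n^p$. \qed

\subsection{Proof of Lemma~\ref{lem_latent}}
Let $\nu=\Phi'_\#\mu$, and let $\nu_n$ be the empirical measure of the $n_2$ encoded records. Let $\Xi$ be the largest absolute value of the Laplace variables, so that $\E\Xi\precsim1/\eps$. Rounding $\nu_n$ to the centers of the finest cubes gives a candidate for $\tilde\nu$. Hence $|\tilde\nu(Q)-\nu_n(Q)|\le2\Xi/n_2$ for every cube. Both measures have mass one, so
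\[
\sum_{Q\in\sQ'_t}|\tilde\nu(Q)-\nu_n(Q)|=2\sum_{Q\in\sQ'_t}\big(\nu_n(Q)-\tilde\nu(Q)\big)_+\le\frac{4\Xi N_t}{n_2}.
\]
Given $\zeta'$, the Cauchy--Schwarz inequality yields $\E\sum_Q|\nu_n(Q)-\nu(Q)|\le\sqrt{N_t/n_2}$. Apply (F6) to the union of the finest cubes, with $\Delta=8\sqrt k$ and dyadic $t_0\asymp(\eps n)^{-1/d}$. By Lemma~\ref{lem_enc}(c) and $d>2p$,
\[
\E\fW_p^p(\tilde\nu,\nu)\precsim t_0^p+\sum_{t_0\le t\le1}t^p\Big(\frac{t^{-d}}{\eps n}+\sqrt{\frac{t^{-d}}n}\Big)\lesssim(\eps n)^{-p/d}.
\]
By convexity, the Kullback--Leibler divergence of the law of $Z_{\log n}$ from $\cN(0,I_k)$ is $\precsim n^{-2}$. Pinsker's inequality and data processing give $\operatorname{TV}(\hat\nu,\tilde\nu)\precsim1/n$. Both measures are supported on the atoms of $\tilde\nu$, so $\fW_p^p(\hat\nu,\tilde\nu)\precsim1/n$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm_main}}
Changing one record changes the counts by at most $2(1+\log_2n)\le6\Lambda$ in $\ell_1$ norm. Hence $\tilde\nu$ is $(\eps,0)$-private by (F1). The codebook uses a disjoint set of records and is private by Lemma~\ref{lem_priv}. So $\hmu$ is $(\eps,\delta)$-private.

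The codebook is independent of $\Phi'$. Lemma~\ref{lem_enc} therefore applies to $\Phi'$ and $\cY$ with probability at least $1-1/n$. When it fails, $\fW_p(\hmu,\mu)\le2$. When it holds, take $X\sim\mu$, couple $Z\sim\hat\nu$ optimally with $\Phi'X$, and apply \eqref{eq_decomp}. Lemmas~\ref{lem_code} and~\ref{lem_latent} give $\E\fW_p^p(\hmu,\mu)\precsim\mathfrak r_n^p$, and Jensen's inequality finishes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{A Random Target}\label{app_target}
Let $m=\lfloor d\rfloor+1$ and $D'=D-m\asymp D$. Fix a probability measure $\lambda$ with support $F\subseteq\frac14\fB^m$ such that $\lambda(B(u,t))\asymp t^d$ for $u\in F$ and $t\le1$. We take the uniform measure on a sphere if $d$ is an integer, and a self-similar Cantor measure otherwise.

Let $\psi$ be the tensor-product cardinal B-spline of degree $\lceil\beta\rceil+1$ on $\Real^m$. It is nonnegative and $\lceil\beta\rceil$ times continuously differentiable, and its support has finite diameter $C_\psi$. Its integer translates sum to one, and at most a constant number $J$ of them are nonzero at any point.

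Fix dyadic $r\le h\le1$. For $v,\ell\in\mathbb Z^m$, put $\psi_v(u)=\psi(u/h-v)$ and $\phi_\ell(u)=\psi(u/r-\ell)$. Let $\sV$ and $\sL$ index those $\psi_v$ and $\phi_\ell$ that do not vanish identically on $F$. Then $|\sV|\lesssim h^{-d}$ and $|\sL|\lesssim r^{-d}$. For each $\ell\in\sL$, fix $u_\ell\in F$ with $\phi_\ell(u_\ell)>0$.

The two-scale relation for a B-spline of degree $s$ has coefficients $2^{-s}\binom{s+1}j$, whose sums over even $j$ and over odd $j$ both equal one. Iterating it gives
\begin{equation}\label{eq_refine}
\psi_v=\sum_{\ell\in\sL}c_{v\ell}\phi_\ell\quad\text{on }F,\qquad0\le c_{v\ell}\le1 .
\end{equation}
Let $(\theta_v)_{v\in\sV}$ and $(g_\ell)_{\ell\in\sL}$ be independent $\cN(0,I_{D'}/D')$ vectors. With $a=h^\beta/8$ and $b=r^\beta/8$, define
\[
G(u)=a\sum_{v\in\sV}\psi_v(u)\theta_v+b\sum_{\ell\in\sL}\phi_\ell(u)g_\ell,\qquad u\in F .
\]
Fix a unit vector $u_*\in\Real^m$ and set $G(u_*)=0$. For $\pi\in[1/n,1]$, let $\mu_G$ be the law of $(U,G(U))$ when $U\sim\pi\lambda+(1-\pi)\delta_{u_*}$.

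Put $c_0=1/(8J)$. Let $\Omega$ be the event that the Gram matrix of all the vectors $\theta_v,g_\ell$ is entrywise within $c_0$ of the identity. By Bernstein's inequality, $\prob(\Omega^c)\lesssim r^{-2d}e^{-cD}$.

\begin{lemma}\label{lem_member}
On $\Omega$, the map $G$ is $C$-Lipschitz on $F$, and $\mu_G\in\sP$.
\end{lemma}
\begin{proof}
All coefficients have norm at most $2$. Hence $\|G\|\le4a\le1/2$, and the support lies in $\fB^D$. The derivatives of order $j\le\lceil\beta\rceil$ of the two terms of $G$ have norms at most $Ch^{\beta-j}$ and $Cr^{\beta-j}$. Taking $j=1$ gives the Lipschitz bound, and with it condition (i) of Definition~\ref{def_class}.

On a ball of radius $t\le h$, Taylor's theorem approximates the first term within $Ct^\beta$ by a polynomial of degree less than $\lceil\beta\rceil$. For $t>h$, the zero polynomial does so. The second term is treated in the same way. The graph of such a polynomial, together with the point $(u_*,0)$, lies in a subspace whose dimension depends only on $d$ and $\beta$. This gives condition (ii).
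\end{proof}

\subsection{Accuracy Leaves a Fingerprint}
Draw $G$, then the records $X_i=(U_i,G(U_i))$, then $\hmu$, and then $Y=(Y^{(1)},Y^{(2)})\sim\hmu$, with $Y^{(1)}\in\Real^m$. Put $y=Y^{(2)}/\|Y^{(2)}\|$, with $y=0$ if $Y^{(2)}=0$. Lastly, draw $X=(U,G(U))$ so that, given the coefficients, the records and $\hmu$, the pair $(X,Y)$ is an optimal coupling of $\mu_G$ and $\hmu$ for the Wasserstein distance in question. Define the \emph{accuracy event}
\[
\cA=\Omega\cap\{U\in F\}\cap\{\|X-Y\|\le c_0a\}.
\]

\begin{lemma}\label{lem_align}
On $\cA$, there is $v\in\sV$ with $\psi_v(U)>0$ and $\ip y{\theta_v}\ge c_1:=1/(10J)$.
\end{lemma}
\begin{proof}
Choose $v$ with $\psi_v(U)\ge1/J$. Then $\ip{G(U)}{\theta_v}\ge a/J-c_0(a+b)$. It follows that $\ip{Y^{(2)}}{\theta_v}\ge a/J-4c_0a=a/(2J)$. Also $\|Y^{(2)}\|\le5a$.
\end{proof}

Let $I$ be the set of \emph{observed} indices, that is, those $\ell$ with $\phi_\ell(U_i)>0$ for some $U_i\in F$. Let $n_v=\#\{i:U_i\in F,\ \psi_v(U_i)>0\}$. By Bernstein's inequality,
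\begin{equation}\label{eq_counts}
\max_vn_v\le C\big(nh^d+\log(n/r)\big)\quad\text{with probability at least }1-n^{-2}.
\end{equation}
For a sufficiently large constant $C$, put
\[
\tau=\sqrt{2\log(n^2r^{-d})/D'},\qquad\nN=C\min\big\{(h/r)^d,\ nh^d+\log(n/r)\big\}.
\]

\begin{lemma}\label{lem_finger}
Suppose that $\sqrt D\ge C'(h/r)^\beta\,\nN\sqrt{\log(n/r)}$ for a large constant $C'$. Then $\prob(\Omega^c)\lesssim n^{-2}$, and outside an event of probability $O(n^{-2})$ the following hold.
\begin{enumerate}
\item[(i)] $\ip y{g_\ell}\le\tau$ for every $\ell\notin I$.
\item[(ii)] If $\cA$ occurs, then $\ip y{g_\ell}>\tau$ for some $\ell$ with $\|u_\ell-U\|\le C_\psi h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The hypothesis implies $D\ge C'^2\log(n/r)$, which gives the bound on $\prob(\Omega^c)$.

Condition on $U_1,\dots,U_n$. By \eqref{eq_refine}, the records are functions of the vectors
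\[
w_\ell=a\sum_vc_{v\ell}\theta_v+bg_\ell,\qquad\ell\in I .
\]
For $\ell\notin I$, the vector $g_\ell$ is independent of these, and hence of $y$. So $\prob(\ip y{g_\ell}>\tau)\le n^{-2}r^d$, and a union bound gives (i).

For $v\in\sV$, let
\[
R_v=\sum_{\ell\in I}c_{v\ell}g_\ell-\frac ba\theta_v .
\]
For $\ell\in I$, the cross-covariance of $R_v$ and $w_\ell$ is $(bc_{v\ell}-bc_{v\ell})I_{D'}/D'=0$. These vectors are jointly Gaussian, so $R_v$ is also independent of $y$.

Let $N_v=\#\{\ell\in I:c_{v\ell}>0\}$. If $c_{v\ell}>0$, then $\psi_v$ is positive at every point of $F$ where $\phi_\ell$ is positive. This gives $N_v\le Jn_v$ and, by the regularity of $\lambda$, also $N_v\lesssim(h/r)^d$. On the event \eqref{eq_counts}, which depends only on the $U_i$, we thus have $N_v+1\le\nN$. Given $y$, the variable $\ip y{R_v}$ is then a centered Gaussian of variance at most $\nN/D'$. Outside an event of probability $O(n^{-2})$, it follows that $\ip y{R_v}\ge-\sqrt{\nN}\,\tau$ for all $v$.

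Suppose now that $\cA$ occurs, and take $v$ from Lemma~\ref{lem_align}. By the hypothesis,
\[
\sum_{\ell\in I}c_{v\ell}\ip y{g_\ell}=\frac ba\ip y{\theta_v}+\ip y{R_v}\ge c_1(r/h)^\beta-\sqrt{\nN}\,\tau>\nN\tau .
\]
Fewer than $\nN$ of the coefficients on the left are nonzero, and all lie in $[0,1]$. So $\ip y{g_\ell}>\tau$ for some $\ell$ with $c_{v\ell}>0$. Both $u_\ell$ and $U$ lie in the support of $\psi_v$, which gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm_mem}}
After changing constants, we may assume that $r$ and $h$ are dyadic and prove the claims with radius $Cr$ in place of $r$. Take $\pi=1$. Condition \eqref{eq_memcond} implies the hypothesis of Lemma~\ref{lem_finger}.

Define $\Ext(Y)=(u_\ell,G(u_\ell))$, where $\ell$ maximizes $\ip y{g_\ell}$ subject to $\|u_\ell-Y^{(1)}\|\le(C_\psi+1)h$. Set $\Ext(Y)=0$ if no index satisfies the constraint. This map depends on the coefficients of $G$, but not on the records.

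By Lemma~\ref{lem_member} and Markov's inequality, $\prob(\cA\mid\Omega)\ge0.95$ when $c$ is small. So with probability at least $0.9$, the event $\cA$ and both conclusions of Lemma~\ref{lem_finger} hold. Call this event \emph{success}. Since success implies $\Omega$, we can fix coefficients in $\Omega$ given which it has probability at least $0.9$. This fixes $\mu=\mu_G$ and $\Ext$.

On success, the index from (ii) satisfies the constraint. The maximizing index $\ell$ therefore has $\ip y{g_\ell}>\tau$, and (i) forces $\ell\in I$. Hence $\|u_\ell-U_i\|\le C_\psi r$ for some $i$. For this $i$,
\begin{equation}\label{eq_success}
\|\Ext(Y)-X_i\|\le Cr\qquad\text{and}\qquad\|U-U_i\|\le Ch .
\end{equation}
This proves (a).

For (b), let $s_i$ be the probability of \eqref{eq_success} given the records and $\hmu$. Under this conditioning $U\sim\lambda$, so $s_i\lesssim h^d$. Therefore
\[
0.9\le\E\sum_is_i\le\frac12+Ch^d\,\E\,\#\{i:s_i\ge1/(2n)\},
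\]
which gives (b). Part (c) follows from the ball-mass bound for $\lambda$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm_main}}

\paragraph{The first term.} This is the usual Assouad argument. Let $A=\lceil\eps n\rceil$. Choose $A$ pairs of points in $F\times\{0\}$, with all $2A$ points at mutual distance at least $t\asymp A^{-1/d}$. Select one point from each pair uniformly at random, and let $\mu\in\sP$ be uniform on the selected points.

Move the mass of $\hmu$ to the nearest of the $2A$ points, obtaining $\bar\mu$. In each pair, guess the point with the larger $\bar\mu$-mass. A wrong guess contributes at least $1/A$ to the $\ell_1$ distance between $\bar\mu$ and $\mu$. Hence
\[
\fW_1(\hmu,\mu)\ge\frac t2\operatorname{TV}(\bar\mu,\mu)\ge\frac t{4A}\,\#\{\text{wrong guesses}\}.
\]
With probability at least $1/2$, a given pair receives at most $2/\eps$ records. In that case, by group privacy (F1), the two error probabilities $e_0,e_1$ for this pair satisfy $1-e_0\le e^2(e_1+2\delta/\eps)$. Since $\delta/\eps\le n\delta\le c$, we get $e_0+e_1\gtrsim1$. The minimax risk is therefore $\gtrsim(\eps n)^{-1/d}$.

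\paragraph{The second term.} Let $C_2$ be a large constant. If $D\le C_2^2\log n$, then $\mathfrak r_n\lesssim\sqrt{\log n}\,(\eps n)^{-1/d}$, and we are done. Otherwise, let $K\ge1$ be the largest dyadic number with
\[
K^d\le\eps n\qquad\text{and}\qquad C_2K^{d+\beta}\sqrt{\log n}\le\sqrt D .
\]
If $\beta p\le d$, take $\pi=1$, let $r$ be the largest dyadic number not exceeding $(\eps n)^{-1/d}$, and put $h=Kr$. If $\beta p>d$, take $h=1$, $r=1/K$ and $\pi=K^d/(\eps n)$. In both cases $\pi\eps nr^d\le1$ and $\log(n/r)\lesssim\log n$, so Lemma~\ref{lem_finger} applies. Moreover,
\[
\pi^{1/p}h^\beta\asymp\Big(\frac{K^d}{\eps n}\Big)^{\frac\beta d\wedge\frac1p}\gtrsim\frac1{\sqrt{\log n}}\Big(1\wedge\frac{D^\kappa}{\eps n}\Big)^{\frac\beta d\wedge\frac1p}.
\]
It remains to rule out a private estimator with worst-case risk at most $c_0a\pi^{1/p}/12$.

For such an estimator and any coefficients in $\Omega$, we have $\fW_p(\hmu,\mu_G)\le c_0a\pi^{1/p}/3$ with probability at least $3/4$. In that case $\|X-Y\|>c_0a$ has conditional probability at most $\pi/3$, while $U\in F$ has conditional probability $\pi$. So $\prob(\cA\mid\Omega)\ge\pi/2$, and Lemma~\ref{lem_finger} gives
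\begin{equation}\label{eq_accuse}
\sum_{\ell\in\sL}\prob\big(\ip y{g_\ell}>\tau\big)\ge\frac\pi2-Cn^{-2}.
\end{equation}

On the other hand, let $n_\ell=\#\{i:U_i\in F,\ \phi_\ell(U_i)>0\}$. Replacing $g_\ell$ by $0$ in $G$ changes at most $n_\ell$ records, and makes the generated sample independent of $g_\ell$. Apply group privacy for fixed coefficients and $U_1,\dots,U_n$, and then take expectations. This gives
\[
\prob\big(\ip y{g_\ell}>\tau\big)\le\E\big[e^{\eps n_\ell}(n^{-2}r^d+n_\ell\delta)\big].
\]
The variable $n_\ell$ is binomial with mean $\lesssim\pi nr^d\le1/\eps$. Hence $\E e^{\eps n_\ell}\lesssim1$ and $\E[n_\ell e^{\eps n_\ell}]\lesssim\E n_\ell$. Also $\sum_\ell\E n_\ell\le J\pi n$. The left side of \eqref{eq_accuse} is thus at most $Cn^{-2}+C\pi n\delta$. Since $\pi\ge1/n$, $n\ge n_0$ and $n\delta\le c$, this is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop_cdp}}
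Take $\pi=1$, and let $r=h$ be the largest dyadic number not exceeding $1\wedge(c_2\sqrt D/(\eps n))^{1/d}$, with $c_2$ small. Since $D\ge C\log^2n$, we have $\log(n/r)\lesssim\log n$ and $\prob(\Omega^c)\lesssim n^{-2}$. On the event \eqref{eq_counts}, we also have $\eps n_v\le c_1\sqrt{D'}/2$ for every $v$.

Replacing $\theta_v$ by $0$ changes at most $n_v$ records and makes the generated sample independent of $\theta_v$. By (F3) and the Cauchy--Schwarz inequality, on the event \eqref{eq_counts},
\[
\prob\big(\ip y{\theta_v}\ge c_1\mid U_1,\dots,U_n\big)\le\big(e^{\eps^2n_v^2}\,e^{-c_1^2D'/2}\big)^{1/2}\le e^{-c_1^2D'/8}.
\]
A union bound over $v$ and Lemma~\ref{lem_align} give $\prob(\cA\mid\Omega)\le1/2$. Hence $\E[\fW_1(\hmu,\mu_G)\mid\Omega]\ge c_0a/2\gtrsim h^\beta$. \qed

\section{Supporting Results from the Literature}\label{app_lit}

Spanners exist by Cramer's rule: take a basis of maximal volume for the span of the family \citep{awerbuch2008}. We also use the following facts.

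\begin{description}
\item[(F1)] \citep{dwork2014} Privacy is preserved by post-processing, and the parameters $(\eps,\delta)$ add under composition. For inputs that differ in $g$ records, an $(\eps,\delta)$-private mechanism satisfies $\prob(O)\le e^{g\eps}(\prob'(O)+g\delta)$. Sampling proportionally to $e^{\eps V}$, where one record changes $V$ by at most $1$, is $(2\eps,0)$-private. For a vector of $\ell_1$ sensitivity $\Delta$, adding Laplace noise of scale $\Delta/\eps$ is $(\eps,0)$-private. If two vectors are within Euclidean distance $\Delta$ and $\eps<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\log(2/\delta)}/\eps$ gives laws that satisfy the $(\eps,\delta)$ privacy inequality.

\item[(F2)] \citep{balle2018} Running a $(1,\delta)$-private mechanism on a fraction $s$ of the records, drawn without replacement, is $(\log(1+s(e-1)),s\delta)$-private.

\item[(F3)] \citep{bun2016} For an $\eps^2/2$-concentrated private mechanism and inputs that differ in $g$ records, the output laws have R\'enyi divergence of order $2$ at most $g^2\eps^2$.

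\item[(F4)] \citep{davidson2001} Let $\Phi$ be a $k\times j$ matrix with i.i.d.\ $\cN(0,1/k)$ entries. With probability at least $1-2e^{-ks^2/2}$, every unit vector $w$ satisfies $\big|\|\Phi w\|-1\big|\le\sqrt{j/k}+s$.

\item[(F5)] \citep{rado1946} Every probability measure on $\Real^k$ has a center point, that is, a point such that every closed half-space containing it has mass at least $1/(k+1)$.

\item[(F6)] \citep[Proposition 1]{weed2019} Let $\sQ_t$, for dyadic $t\in[t_0,1]$, be nested finite partitions of a set of diameter at most $\Delta$. Suppose that the cells of $\sQ_t$ have diameter at most $\Delta t/2$. Then for probability measures $\nu,\nu'$ on this set,
\[
\fW_p^p(\nu,\nu')\le\Delta^p\Big(t_0^p+\sum_tt^p\sum_{Q\in\sQ_t}|\nu(Q)-\nu'(Q)|\Big).
\]
\end{description}

\end{document}
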